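# Optimal derivative processes for expected functionals of periodic diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic distribution of an estimated expected functional can be expressed through a derivative process, that is, an $L^q$-derivative of the sample path in the parameter, taken in the sup norm. This derivative depends on how the processes with different parameters are coupled. We determine how small it can be on $[0,T]$ for one-dimensional diffusions with unit diffusion coefficient and a smooth periodic drift depending on a scalar parameter. If the first-order perturbation of the drift is not zero, the optimal order is $T$, $\sqrt T$, $\log T$ or $1$, and Lipschitz functionals attain it. The last case occurs exactly when the perturbation preserves, to first order, the mean of the drift and the discriminant of an associated Hill operator. If moreover the drift is not constant and $q>1$, every adapted coupling gives exponential growth. We also show that two such diffusions can be kept within a deterministic distance forever if and only if they have the same large deviation rate function.

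## 1 Introduction

Let $\Theta$ be a compact interval with an interior point $\theta_0$, and let $X^\theta$ be a random element of $C[0,T]$ with law $\mathbf P_\theta$. We are concerned with the statistical error of $H(\hat\theta_n)$, where
$$H(\theta)=\mathbb E[h(X^\theta)]$$
and $\gamma_n^{-1}(\hat\theta_n-\theta_0)\to Z$ in law, with $\gamma_n\to0$. Shimizu [18] identifies the limit of $\gamma_n^{-1}(H(\hat\theta_n)-H(\theta_0))$ as $C_{\theta_0}Z$. The constant is computed from a *derivative process* $Y^\theta$, defined by
$$\|X^{\theta+u}-X^\theta-uY^\theta\|_{L^q}=o(|u|).\tag{1.1}$$
In particular $|C_{\theta_0}|\le\|Y^{\theta_0}\|_{L^q}$ when $h$ is 1-Lipschitz and $q\ge1$. For stochastic differential equations, Theorem 4.1 of [18] establishes (1.1) by driving all equations with the same noise. Its proof uses Gronwall's inequality, so its constants are exponential in $T$.

However, $H$ depends only on the laws $\mathbf P_\theta$, whereas (1.1) depends on their coupling. We ask how far the derivative process can be improved by changing the coupling, and answer this for
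$$\mathrm dX_t^\theta=a(X_t^\theta,\theta)\,\mathrm dt+\mathrm dW_t,\qquad X_0^\theta=0,\tag{1.2}$$
where $a$ is smooth and 1-periodic in $x$, and $\partial_\theta a(\cdot,\theta_0)\not\equiv0$. Put
$$\Lambda(\lambda,\theta)=\lim_{t\to\infty}t^{-1}\log\mathbb E\,e^{\lambda X_t^\theta},$$
and let $k\in\{1,2,\dots,\infty\}$ be the order of the zero of $\partial_\theta\Lambda(\cdot,\theta_0)$ at the origin. Define $r_k$ as follows.

| $k$ | first-order effect of the parameter | $r_k(T)$ |
|---|---|---|
| $1$ | the asymptotic velocity changes | $T$ |
| $2$ | the velocity is fixed, the asymptotic variance changes | $\sqrt T$ |
| $3\le k<\infty$ | both are fixed, but $\Lambda$ changes | $\log T$ |
| $\infty$ | $\Lambda$ is fixed | $1$ |

For every $1\le q<\infty$, we prove that the infimum of $\|Y^{\theta_0}\|_{L^q}$ over all couplings is of order $r_k(T)$. So is the supremum of $|C_{\theta_0}|$ over 1-Lipschitz functionals (Theorem 4.2). All four cases occur, and the modified Korteweg–de Vries equation gives examples of the last one. By contrast, if the drift is not constant and $q>1$, the derivative process of [18] does grow exponentially, and no adapted coupling improves it (Theorem 3.2).

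Pathwise derivatives are a standard tool in sensitivity analysis; see Glasserman [9]. Their exponential growth is a known difficulty, which Ni [17] treats by moving part of the perturbation into a likelihood ratio. Among adapted couplings of scalar diffusions, the synchronous one is optimal for integrated costs, by Bion-Nadal and Talay [6] and Backhoff-Veraguas *et al.* [3]. The first half of Theorem 3.2 is an infinitesimal version of that fact. Its second half uses moment Lyapunov exponents, as in Baxendale and Stroock [5].

For general couplings, the closest results are the approximation of Komlós, Major and Tusnády [12] and its Markov chain version by Merlevède and Rio [14]. They compare two fixed laws with error $O(\log T)$. They do not give an error proportional to $|u|$, as (1.1) requires. For random walks with different step laws, the logarithm cannot be improved, by Bártfai [4] and Erdős and Rényi [8], and our logarithmic lower bound adapts their use of short increments. For periodic diffusions the situation is different: the logarithm disappears entirely when the rate functions agree (Corollary 5.1). To our knowledge, the logarithmic and the bounded derivative processes are new, as is this bounded coupling.

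The construction writes the score as the divergence of a small vector field. It borrows the spectral method of Nagaev [16], the dyadic sum of squares of [12], and the interpolation by bridges of Alfonsi *et al.* [1]. Integration by parts was used for strong approximation by Chatterjee [7], and our doubling of averages resembles the multiscale argument of Gonçalves and Jara [10].

Section 2 gives the conditions and the kernel estimates. Section 3 contains the lower bounds, and Section 4 the construction and the main theorem. Section 5 treats isospectral drifts and examples.

We use the following notation.

- A dot denotes $\partial_\theta$, and a prime the derivative in the other variable. An omitted parameter is $\theta_0$.
- $\|x\|_T=\sup_{t\le T}|x_t|$ and $\|X\|_{L^q}=(\mathbb E\|X\|_T^q)^{1/q}$. For a vector, $|V|=\max_i|V_i|$, and $|V|_2$ is the Euclidean norm. The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$.
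- The positive constants $c,C$, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $a$, $\theta_0$ and $q$. They do not depend on times or scales, and may change from line to line.
- $\mathbb T=\mathbb R/\mathbb Z$, $\langle x\rangle=1+|x|$, and $\mathrm n_t$ is the $N(0,t)$ density. Complex numbers are written $\zeta=\lambda+i\xi$.
- The letters $\ell,\ell',L,N$ denote powers of two, including $1$.

## 2 Fundamental conditions and estimates

### 2.1 Basic formulation

We consider two conditions on (1.2). The first is assumed throughout, and the second is needed only for lower bounds.

**A1.** The function $a$ is $C^\infty$ on $\mathbb R\times\Theta$, and $a(x+1,\theta)=a(x,\theta)$.

**A2.** $\dot a(\cdot,\theta_0)\not\equiv0$.

A *realization* on $[0,T]$ is a family $(X^\theta)_{\theta\in\Theta}$ on one probability space with $X^\theta\sim\mathbf P_\theta$. The following is condition A4($q$) of [18].

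**D($q$).** There are $C[0,T]$-valued random elements $Y^\theta\in L^q$ such that (1.1) holds uniformly in $\theta$.

Let $\mathcal D_q(T)$ be the infimum of $\|Y^{\theta_0}\|_{L^q}$ over all realizations satisfying D($q$). By Girsanov's theorem, whenever $h(X)\in L^2$,
$$\dot H(\theta_0)=\mathbb E[h(X)S_T],\qquad S_T=\int_0^T\dot a(X_t)\,\mathrm dW_t.\tag{2.1}$$
Thus $C_{\theta_0}=\dot H(\theta_0)$. Let $\mathcal C(T)$ be the supremum of $|\dot H(\theta_0)|$ over all $h$ that are 1-Lipschitz for $\|\cdot\|_T$. It follows from (1.1) that
$$\mathcal C(T)\le\mathcal D_q(T),\qquad q\ge1.\tag{2.2}$$

### 2.2 Transition kernels

Put $\alpha=\int_0^1a\,\mathrm dx$ and $Q=a^2+a'$. Girsanov's and Itô's formulas give the transition density
$$p_t(x,y)=\mathrm n_t(y-x)\,e^{\int_x^ya}\varrho_t(x,y),\quad
\varrho_t(x,y)=\mathbb E\exp\Big(-\frac t2\int_0^1Q\big((1-r)x+ry+\sqrt tB_r\big)\mathrm dr\Big),\tag{2.3}$$
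where $B$ is a standard Brownian bridge. For $t\le1$, all derivatives of $\log\varrho_t$ in $(x,y,\theta)$ are bounded. Hence
$$p(x,y):=p_1(x,y)=\mathrm n_1(y-x-\alpha)e^{R(x,y)},\tag{2.4}$$
where $R$ and its derivatives are bounded and $R(x+1,y+1)=R(x,y)$. Define a kernel on $\mathbb T^2$ by
$$P_\zeta(x,y)=\sum_{n\in\mathbb Z}p(x,y+n)e^{\zeta(y+n-x)}.$$
Kernels are multiplied as operators and estimated in the sup norm. The kernel $P_\zeta^m$ is given by the same formula with $p_m$. It is essential below that the estimates are uniform in $\lambda\in\mathbb R$.

**Lemma 2.1.** There is $\epsilon\in(0,1/2)$ such that $\Lambda$ extends analytically to $\mathbb S=\{|\xi|<2\epsilon\}$ and the following hold for all integers $m\ge1$.

(a) On $\mathbb S$, $P_\zeta^m=e^{m\Lambda(\zeta)}(\Pi_\zeta+O(e^{-cm}))$. The eigenprojection is $\Pi_\zeta(x,y)=\phi_\zeta(x)\psi_\zeta(y)$, with $\phi_\zeta(0)=1$. Both factors are bounded and analytic in $\zeta$, and are at least $c$ for real $\zeta$.

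(b) $|P_\zeta^m|\lesssim e^{m\Lambda(\lambda)-cm\xi^2}$ for $|\xi|\le\pi$.

(c) On $\mathbb S$, the function $\Lambda(\zeta)-\alpha\zeta-\zeta^2/2$ and its derivatives are bounded, and $\operatorname{Re}\Lambda(\zeta)\le\Lambda(\lambda)-c\xi^2$. Moreover $\Lambda''(\lambda)\asymp1$.

(d) $p_m(x,y)\asymp m^{-1/2}e^{-m\Lambda^*((y-x)/m)}$, where the rate function $\Lambda^*$ is the Legendre transform of $\Lambda$.

*Proof.* With $z_n=y+n-x-\alpha-\lambda$, we have for complex $\eta$
$$e^{-\lambda^2/2-\alpha\lambda-(\lambda+\alpha)\eta}P_{\lambda+\eta}(x,y)=\sum_n\mathrm n_1(z_n)e^{\eta z_n+R(x,y+n)}.\tag{2.5}$$
At $\eta=0$ this kernel lies between two positive constants. The Perron–Frobenius theorem and Doeblin's condition therefore give (a) for real $\zeta$, with uniform constants. The right side of (2.5) is analytic in $\eta$ and uniformly bounded for $|\eta|\le1$. Analytic perturbation of a simple eigenvalue now gives (a), and the boundedness in (c), on a strip of fixed width. We shrink the strip to bound the derivatives.

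For $\eta=i\xi$, two consecutive terms of (2.5) have moduli at least $c$ and arguments differing by $\xi$. Hence $|P_\zeta|\le(1-c\xi^2)P_\lambda$. This gives (b), then the bound for $\operatorname{Re}\Lambda$, and then $\Lambda''\ge c$.

For (d), choose $\lambda$ with $\Lambda'(\lambda)=(y-x)/m$. By Fourier inversion, (a) and (b),
$$e^{m\Lambda^*((y-x)/m)}p_m(x,y)=\frac1{2\pi}\int_{-\epsilon}^{\epsilon}e^{m(\Lambda(\zeta)-\Lambda(\lambda)-i\xi\Lambda'(\lambda))}\Pi_\zeta(x,y)\,\mathrm d\xi+O(e^{-cm}).$$
Rescaling $\xi$ by $\sqrt m$ and using (c), we find that this equals $(2\pi m\Lambda''(\lambda))^{-1/2}(\Pi_\lambda(x,y)+o(1))$, uniformly in $x,y$. For bounded $m$, use (2.4) and $\Lambda^*(v)=(v-\alpha)^2/2+O(1)$. ∎

By (2.4) and (2.5), $\dot P_\zeta=\dot\alpha\zeta P_\zeta+O(e^{\Lambda(\lambda)})$ for $|\xi|\le\pi$. The perturbation formula $\Pi\dot P\Pi=\dot\Lambda e^\Lambda\Pi$ then shows that $\dot\Lambda(\zeta)-\dot\alpha\zeta$ is bounded and analytic on $\mathbb S$. In particular, $k=\infty$ implies $\dot\Lambda\equiv0$ and $\dot\alpha=0$.

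For integers $t\ge0$ we also put
$$\beta_t(\zeta):=e^{-(t+1)\Lambda}(P^t\dot P\phi)(0)-\dot\Lambda
=\big((e^{-t\Lambda}P^t-\Pi)\,e^{-\Lambda}(\dot P-\dot\alpha\zeta P)\phi\big)(0).\tag{2.6}$$
Then $|\beta_t|\lesssim e^{-ct}$ on $\mathbb S$. Also $\beta_t(0)=0$, because $\phi_0=1$ and $\dot P_01=0$.

## 3 Lower bounds for derivative processes

### 3.1 Lipschitz functionals

**Theorem 3.1.** Under A1 and A2, $\mathcal C(T)\gtrsim r_k(T)$ for $T\ge2$.

*Proof.* Under A2, $S_1$ is a non-zero function of $X$. Bounded Lipschitz functionals are dense in $L^2$, so $\mathcal C(1)>0$. Since $\mathcal C$ is non-decreasing, this settles $k=\infty$, and it remains to consider large integers $T$.

Expanding $\partial_\theta P^m=\sum_{t<m}P^t\dot PP^{m-1-t}$ by Lemma 2.1(a), we get
$$\partial_\theta P_\zeta^m=e^{m\Lambda(\zeta)}\big(m\dot\Lambda(\zeta)\Pi_\zeta+O(1)\big),\tag{3.1}$$
locally uniformly in $\zeta$. Apply this to the function $1$. The resulting error is analytic and vanishes at $\zeta=0$, so it is $O(|\zeta|)$. Taking $m=T$ and $\zeta=i/\sqrt T$ yields
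$$\big|\partial_\theta\,\mathbb E\big[\sqrt T\,e^{iX_T^\theta/\sqrt T}\big]\big|\ge cT^{(3-k)/2}-C.$$
The real and imaginary parts of this functional are 1-Lipschitz. This settles $k=1,2$.

For any finite $k$, fix a real $\lambda$ with $\dot\Lambda(\lambda)\neq0$. Let $m=\lfloor c_0\log T\rfloor$ and $n=\lfloor T/m\rfloor$. With $\Lambda$ and $\phi$ frozen at $\theta_0$, put
$$\eta_j=e^{\lambda(X_{(j+1)m}-X_{jm})-m\Lambda(\lambda)}\frac{\phi_\lambda(X_{(j+1)m})}{\phi_\lambda(X_{jm})},\qquad\bar\eta=\frac1n\sum_{j=0}^{n-1}\eta_j.$$
Under $\theta_0$, the $\eta_j-1$ are martingale differences. Burkholder's inequality and (3.1) give, respectively,
$$\|\bar\eta-1\|_{L^4}^2\lesssim e^{Cm}/n,\qquad\mathbb E[\bar\eta S_T]=m\dot\Lambda(\lambda)+O(1).\tag{3.2}$$
The functional $h=\log(1+\bar\eta)$ has Lipschitz constant at most $2|\lambda|+2\sup|\phi_\lambda'/\phi_\lambda|$. Moreover $|h-\log2-(\bar\eta-1)/2|\le(\bar\eta-1)^2$. Therefore
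$$\mathbb E[hS_T]=\tfrac12m\dot\Lambda(\lambda)+O(1)+O(e^{Cm}\sqrt T/n).$$
The last term tends to zero if $c_0$ is small. ∎

### 3.2 Adapted realizations

A realization is *adapted* if there is one filtration in which every $W^\theta=X^\theta-\int_0^\cdot a(X_s^\theta,\theta)\,\mathrm ds$ is a Wiener process. The realization in [18] has $W^\theta=W$, and its derivative process at $\theta_0$ is
$$Y_t^\circ=\int_0^tJ_{s,t}\,\dot a(X_s)\,\mathrm ds,\qquad J_{s,t}=\exp\int_s^ta'(X_r)\,\mathrm dr.$$

**Theorem 3.2.** Suppose that A1 and A2 hold, that $a(\cdot,\theta_0)$ is not constant, and that $1<q<\infty$. Then, for $T\ge2$, every adapted realization satisfying D($q$) has
$$\|Y^{\theta_0}\|_{L^q}\ge\|Y^\circ\|_{L^q}\ge ce^{cT}.$$

*Proof.* Write $Y=Y^{\theta_0}$ and $W=W^{\theta_0}$. By D($q$), the martingales $M^u=(W^{\theta_0+u}-W)/u$ converge in $L^q$ to the martingale
$$M=Y-\int_0^\cdot\big(a'(X_s)Y_s+\dot a(X_s)\big)\mathrm ds.\tag{3.3}$$
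Since $W+uM^u$ is a Wiener process, $[M^u,W]=-\frac u2[M^u]$. The Burkholder–Davis–Gundy inequality lets us pass to the limit, so $[M,W]=0$. By martingale representation, $M_t$ is then orthogonal to every bounded functional of $W$. Conditioning (3.3) on $W$ gives $\mathbb E[Y\mid W]=Y^\circ$, and the first inequality follows.

Let $\gamma(r)$ be the principal eigenvalue of $\frac12\partial^2+a\partial+ra'$ on $\mathbb T$. It is convex and analytic in $r$, and $\mathbb E_xJ_{0,t}^r\asymp e^{t\gamma(r)}$ uniformly in $x$. Clearly $\gamma(0)=0$. Also $\gamma(1)=0$, since the operator is then $f\mapsto(f'/2+af)'$, whose values have integral zero. The process stays in an interval where $a'\ge c$ up to time $t$ with probability at least $ce^{-Ct}$, when started at its centre. Hence $\gamma(r)\to\infty$ as $r\to\infty$. Convexity and analyticity now imply $\gamma(q)>0$.

We have $Y_T^\circ=J_{1,T}Y_1^\circ+\tilde Y$, where $J_{1,T}$ and $\tilde Y$ depend only on $(X_t)_{t\ge1}$. By the Markov property,
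$$\mathbb E|Y_T^\circ|^q\gtrsim e^{\gamma(q)T}\,\mathbb E\Big[\inf_{y\in\mathbb R}\mathbb E\big[|Y_1^\circ-y|^q\,\big|\,X_1\big]\Big].$$
It remains to show that $Y_1^\circ$ is not a function of $X_1$.

Suppose that it is. Bridges have full support, so the functional $Y_1^\circ$ is constant on the continuous paths from $0$ to some point. It is continuous under almost everywhere convergence of paths, so it is constant on all step functions. Evaluate it on the path equal to $x$ on $[0,t]$ and to $0$ afterwards. We find that $\dot a(x)\int_0^te^{a'(x)s}\mathrm ds$ does not depend on $x$, for every $t\le1$. By A2, this forces $a'$ to be constant. Then $a$ is constant, which is a contradiction. ∎

## 4 Construction of derivative processes

Until Theorem 4.1 we work at $\theta_0$ with the Markov chain $x_i=X_i$, $i\ge0$. A *window* is an integer interval $J=[s,t]$, of length $|J|=t-s$. A function *on* $J$ is a measurable function of $x_s,\dots,x_t$ with polynomial growth in the increments. The operator $E_J$ integrates the interior variables against their conditional law given $x_s,x_t$, and leaves all other variables fixed. We put $\sigma_J=\sum_{s<i\le t}|x_i-x_{i-1}|$.

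### 4.1 Integration by parts for bridges

A *field on* $J=[s,t]$ is a vector $V=(V_i)$ of functions on $J$, with $V_i=0$ unless $s<i<t$. We write $f=\delta V$ if
$$E_J[fF]=E_J[V\cdot\nabla F]\qquad\text{for all }F\in C_b^1.$$
This implies $E_Jf=0$. By the Markov property, the relation persists on larger windows. It also gives $Gf=\delta(GV)$ whenever $G$ does not involve the interior variables of $J$.

**Lemma 4.1.** Fix the endpoint values of a window $J$ of length $m$. If $E_Jf=0$ and $|f|\le u+v\sigma_J$ with $u\ge v\ge0$, then $f=\delta V$ for a field on $J$ satisfying
$$|V|\le e^{C\log^2(2m)}(u+v\sigma_J).$$

*Proof.* For $m=1$ we have $f=0$, so let $m\ge2$. For $s<r<t$, let $\mathsf m$ be the conditional density of $x_r$, and let $\bar z$ be the linear interpolation of $x_s,x_t$ at $r$. By Lemma 2.1(c) and (d),
$$\mathsf m(z)\asymp\Big(\frac m{(r-s)(t-r)}\Big)^{1/2}e^{-\Xi(z)},\qquad\Xi(\bar z)=\Xi'(\bar z)=0,\quad\Xi''\ge c/m.$$
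Hence $E_J|x_r-\bar z|\lesssim m$, and so $E_J\sigma_J\le|x_t-x_s|+Cm^2$. For $z\ge\bar z$ we have $z-\bar z\lesssim m\,\Xi'(z)$ and $\int_z^\infty e^{-\Xi}\lesssim\sqrt m\,e^{-\Xi(z)}$. Therefore
$$\int_z^\infty\langle y-\bar z\rangle\,\mathsf m(y)\,\mathrm dy\lesssim m\,\mathsf m(z),\tag{4.1}$$
and the same holds for the left tail when $z\le\bar z$.

Take $r=s+\lfloor m/2\rfloor$, $I=[s,r]$ and $I'=[r,t]$. The function $f_0=E_IE_{I'}f$ of $z=x_r$ is centred, and $|f_0|\lesssim m^2(u+v|x_t-x_s|)\langle z-\bar z\rangle$. By (4.1),
$$w(z):=\frac1{\mathsf m(z)}\int_z^\infty f_0\,\mathsf m=-\frac1{\mathsf m(z)}\int_{-\infty}^zf_0\,\mathsf m$$
satisfies $|w|\lesssim m^3(u+v|x_t-x_s|)$. Integration by parts gives $E_J[f_0F]=E_J[w\,\partial_zE_IE_{I'}F]$.

Let $\mathbf e$ be the vector that is linear on $I$ and on $I'$, with $\mathbf e_s=\mathbf e_t=0$ and $\mathbf e_r=1$. Moving $z$ translates the Gaussian bridges on $I$ and $I'$ along $\mathbf e$. Put
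$$R_I=(1-E_I)\Big(\mathbf e\cdot\nabla\sum_{s<i\le r}R(x_{i-1},x_i)\Big),$$
and define $R_{I'}$ likewise. Both are $O(m)$. By (2.4),
$$\partial_zE_IE_{I'}F=E_IE_{I'}\big[\mathbf e\cdot\nabla F+F(R_I+R_{I'})\big].$$
Consequently $f=\delta(w\mathbf e)+f_I+f_{I'}$, where
$$f_I=(1-E_I)f+wR_I,\qquad f_{I'}=(1-E_{I'})E_If+wR_{I'}.$$
We have $E_If_I=E_{I'}f_{I'}=0$, and both functions are $O(m^4(u+v\sigma_J))$. Apply induction to $f_I$ on $I$, with the other variables frozen and $u+v\sigma_{I'}$ in the role of $u$. Do the same on $I'$. The construction is explicit, so it is measurable in the frozen variables. The resulting constants obey $M_m\le Cm^4(1+M_{\lceil m/2\rceil})$, which gives the claim. ∎

This bound is crude, but it will be applied only to exponentially small functions. For $\kappa\in\{0,1\}$ write $\omega_J=1+\kappa\sigma_J$.

**Lemma 4.2.** Let $J_1\subset J_2\subset J_4\subset\cdots$ be windows with $|J_\ell|\le7\ell$. Let $f^\ell$ be functions on $J_\ell$, and put $f^{1/2}=0$. Suppose that
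$$|f^\ell-f^{\ell/2}|+|E_{J_\ell}f^\ell|\lesssim e^{-c\ell}\omega_{J_\ell}.$$
Then there are fields $V^\ell$ on $J_\ell$, with $|V^\ell|\lesssim e^{-c\ell}\omega_{J_\ell}$, such that
$$f^L=E_{J_L}f^L+\sum_{\ell\le L}\delta V^\ell\qquad\text{for every }L.$$

*Proof.* Apply Lemma 4.1 on $J_\ell$ to $(1-E_{J_\ell})f^\ell-(1-E_{J_{\ell/2}})f^{\ell/2}$, omitting the second term for $\ell=1$. Then sum over $\ell$. ∎

### 4.2 Functionals with a prescribed symbol

A *symbol of order* $\kappa\in\{0,1\}$ is an analytic function $A$ on $\mathbb S$, real on $\mathbb R$, with $|A(\zeta)|\lesssim\langle\lambda\rangle^\kappa$. Let $f$ be a function on a window $J=[s,t]$ of length $m$, with $E_Jf(x+1,y+1)=E_Jf(x,y)$. Put
$$\hat f_\zeta(x,y)=\sum_nE_Jf(x,y+n)\,p_m(x,y+n)e^{\zeta(y+n-x)}.$$
For functions indexed by a scale $\ell$, on windows of length $m\lesssim\ell$, we write $f\sim A$ if
$$\hat f_\zeta=\mathbf 1_{\{|\xi|\le\epsilon\}}A(\zeta)P_\zeta^m+O\big(\langle\lambda\rangle^\kappa e^{m\Lambda(\lambda)-c\ell}\big),\qquad\lambda\in\mathbb R,\ |\xi|\le\pi.$$
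Informally, $A(\lambda)$ is the mean of $f$ under the exponential tilt $\lambda$. The relation is linear and has the following properties.

- **(R1)** It is preserved by enlarging the window within length $O(\ell)$, and by adding the divergence of a field on the window.
- **(R2)** If $f\sim A$ and $g\sim A_0$ on non-overlapping windows, and $A_0$ has order $0$, then $fg\sim AA_0$.
- **(R3)** If $f\sim0$, then $|E_Jf|\lesssim e^{-c\ell}\langle x_t-x_s\rangle^\kappa$.
- **(R4)** If $f\sim A$, then $\mathbb E[f\mid x_0,\dots,x_s]=A(0)+O(e^{-c\ell})$.

Indeed, transforms on adjacent windows compose as operators, and $\hat1_\zeta=P_\zeta^m$. With Lemma 2.1(b), this gives (R1) and (R2). For (R3), invert the Fourier series at $\Lambda'(\lambda)=(x_t-x_s)/m$ and use Lemma 2.1(d). For (R4), take $\zeta=0$ and integrate over $y\in\mathbb T$.

**Lemma 4.3.** For every symbol $A$ of order $\kappa$ and every integer $t\ge0$, there are functions $f_A^\ell(t)\sim A$ on $[t,t+\ell]$, linear in $A$, with the following property. With $f_A^{1/2}=0$, the difference $d_\ell(t)=f_A^\ell(t)-f_A^{\ell/2}(t)$ depends only on $(x_t,x_{t+\ell})$, and
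$$|d_\ell(t)|\lesssim e^{-c\ell}\langle x_{t+\ell}-x_t\rangle^\kappa.$$

*Proof.* Let $\chi$ be smooth and even, supported in $[-\epsilon,\epsilon]$ and equal to $1$ on $[-\epsilon/2,\epsilon/2]$. Define
$$A_\ell(x,y)=\frac1{2\pi p_\ell(x,y)}\int\chi(\xi)\,A(z)\,e^{\ell\Lambda(z)-z(y-x)}\Pi_z(x,y)\,\mathrm d\xi,$$
where $z=\mu+i\xi$ and $\Lambda'(\mu)=(y-x)/\ell$. This function is real, and it is $O(\langle y-x\rangle^\kappa)$ by Lemma 2.1. We first show that $A_\ell(x_t,x_{t+\ell})\sim A$.

Fix $x,y,\lambda$. Let $\mu_n$ be the value of $\mu$ for $(x,y+n)$, and put $u_n=y+n-x-\ell\Lambda'(\lambda)$. Then $|\mu_n-\lambda|\asymp|u_n|/\ell$. Set
$$G_n(z)=A(z)\Pi_z(x,y)\,e^{\ell(\Lambda(z)-\Lambda(\lambda))-(z-\lambda)(y+n-x)},\qquad K_n(\nu)=\frac1{2\pi}\int\chi(\xi)G_n(\nu+i\xi)\,\mathrm d\xi.$$
The transform of $A_\ell$ is $e^{\ell\Lambda(\lambda)}\sum_nK_n(\mu_n)e^{i\xi(y+n-x)}$. If every $\mu_n$ is replaced by $\lambda$, Fourier inversion turns this into $\chi(\xi)A(\zeta)e^{\ell\Lambda(\zeta)}\Pi_\zeta$, which has the required form. It therefore suffices to show
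$$\sum_n|K_n(\mu_n)-K_n(\lambda)|\lesssim\langle\lambda\rangle^\kappa e^{-c\ell}.\tag{4.2}$$

The convex function $\ell\Lambda(\nu)-\nu(y+n-x)$ has its minimum at $\mu_n$. Thus $|G_n(\nu+i\xi)|\lesssim\langle\nu\rangle^\kappa e^{-c\ell\xi^2}$ for $\nu$ between $\lambda$ and $\mu_n$. Cauchy's theorem on the rectangle $|\xi|\le\epsilon/2$ between these two abscissas gives
$$|K_n(\mu_n)-K_n(\lambda)|\lesssim\langle\lambda\rangle^\kappa\langle u_n\rangle^2e^{-c_1\ell}.$$
On the other hand, $|K_n(\mu_n)|\lesssim\langle\mu_n\rangle^\kappa e^{-cu_n^2/\ell}$. In $K_n(\lambda)$ we may integrate by parts twice against the factor $e^{-i\xi u_n}$. Hence
$$|K_n(\mu_n)|+|K_n(\lambda)|\lesssim\langle\lambda\rangle^\kappa\ell^2/u_n^2.$$
Use the first bound for $|u_n|\le e^{c_1\ell/4}$ and the second otherwise. This proves (4.2).

Now put $d_1(t)=A_1(x_t,x_{t+1})$ and, for $\ell\ge2$,
$$d_\ell(t)=A_\ell(x_t,x_{t+\ell})-E_{[t,t+\ell]}A_{\ell/2}(x_t,x_{t+\ell/2}).$$
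The bound for $d_\ell$ follows from (R1) and (R3). By induction, $f_A^\ell=\sum_{\ell'\le\ell}d_{\ell'}$ satisfies $E_{[t,t+\ell]}f_A^\ell(t)=A_\ell(x_t,x_{t+\ell})$. Hence $f_A^\ell(t)\sim A$. ∎

We shall use the averages
$$\bar f_A^\ell(b)=\frac1\ell\sum_{t=b}^{b+\ell-1}f_A^\ell(t),$$
which satisfy $\bar f_A^\ell(b)\sim A$ on $[b,b+2\ell]$. The next lemma says that a bounded functional can be moved in time by a bounded field.

**Lemma 4.4.** Let $A$ have order $0$.

(a) For $s<t$, we have $f_A^\ell(s)-f_A^\ell(t)=\delta U+O((t-s)e^{-c\ell})$ on $[s,t+\ell]$, with $|U|\lesssim1$.

(b) If $\ell\le b_2-b_1\le4\ell$, then $\bar f_A^\ell(b_1)-\bar f_A^{2\ell}(b_2)=\delta U+O(e^{-c\ell})$ on $[b_1,b_2+4\ell]$, with $|U|\lesssim1$.

*Proof.* We have $f_A^\ell(r)-f_A^\ell(r+1)\sim0$ on $[r,r+\ell+1]$. Apply (R3) and Lemma 4.2, and sum over $s\le r<t$. At scale $\ell'$, at most $\ell'$ of the fields involve a given coordinate. Thus $|U|\lesssim\sum_{\ell'}\ell'e^{-c\ell'}\lesssim1$, which is (a). For (b), average (a) over $s\in[b_1,b_1+\ell)$ and $t\in[b_2,b_2+2\ell)$, and use $|f_A^{2\ell}-f_A^\ell|\lesssim e^{-c\ell}$. ∎

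**Lemma 4.5.** Let $A$ have order $0$ or $1$, let $b_\ell\ge0$ be arbitrary integers, and put $\Gamma_\ell=\sqrt\ell\,(\bar f_A^\ell(b_\ell)-A(0))$. Then
$$\|\Gamma_\ell\|_{\psi_2}\lesssim1,\qquad\mathbb E\exp\Big(c\sum_{\ell\le N}\Gamma_\ell^2\Big)\lesssim N.$$

*Proof.* Let $f^\infty(t)=\sum_\ell d_\ell(t)$ and $\tilde d_\ell(t)=d_\ell(t)-\mathbb E[d_\ell(t)\mid x_t]$. By (R4), $f^\infty(t)-A(0)=\sum_\ell\tilde d_\ell(t)$. Since the drift is bounded, Lemma 4.3 gives
$$\mathbb E\big[e^{u\tilde d_\ell(t)}\,\big|\,x_0,\dots,x_t\big]\le\exp(Cu^2e^{-c\ell}),\qquad u\in\mathbb R.$$
Along each residue class of $t$ modulo $\ell$, the $\tilde d_\ell(t)$ are martingale differences. Summing over the classes and over $\ell$, we obtain
$$\Big\|\sum_tu_t\big(f^\infty(t)-A(0)\big)\Big\|_{\psi_2}\lesssim|u|_2.$$
The vectors $\ell^{-1/2}\mathbf 1_{[b_\ell,b_\ell+\ell)}$ have inner products at most $\sqrt{\ell/\ell'}$ for $\ell\le\ell'$, so their Gram matrix has bounded norm. Also $\|f^\infty(t)-f_A^\ell(t)\|_{\psi_2}\lesssim e^{-c\ell}$. Therefore $\|\sum_\ell v_\ell\Gamma_\ell\|_{\psi_2}\lesssim|v|_2$, which contains the first claim.

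Let $\mathsf g_\ell$ be standard normal variables, independent of each other and of the chain. For small $c$,
$$\mathbb E\,e^{c\sum_{\ell\le N}\Gamma_\ell^2}=\mathbb E\,e^{\sqrt{2c}\sum_{\ell\le N}\mathsf g_\ell\Gamma_\ell}\lesssim\mathbb E\,e^{Cc\sum_{\ell\le N}\mathsf g_\ell^2}\le2^{1+\log_2N}.\qquad∎$$

### 4.3 Derivative processes

Let $s_t=\partial_\theta\log p(x_t,x_{t+1})$ be the one-step score. Away from time zero its symbol is $\dot\Lambda$. The idea is to factorize this symbol at its zero, and then to spread the factors over longer and longer windows by Lemma 4.4.

**Lemma 4.6.** For every $N\ge2$ there is a Borel map $V:\mathbb R^N\to\mathbb R^N$ such that, with $V$ and $F$ evaluated at $(x_1,\dots,x_N)$,
$$\mathbb E\Big[F\sum_{t=0}^{N-1}s_t\Big]=\mathbb E[V\cdot\nabla F],\qquad F\in C_b^1(\mathbb R^N),\tag{4.3}$$
and $(\mathbb E|V|^q)^{1/q}\lesssim r_k(N)$ for every $1\le q<\infty$. If $k=\infty$, then $|V|\le C$.

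*Proof.* Take $\kappa=1$ if $k<\infty$, and $\kappa=0$ if $k=\infty$. In the latter case $\dot\alpha=0$, so $|s_t|\lesssim\omega_{[t,t+1]}$ in both cases.

*Step 1: factorization.* If $k=\infty$, take all the quantities $\Phi,Z,G$ below to be zero. Otherwise let $j=1$ for $k\le2$ and $j=2$ for $k\ge3$, and put
$$A(\zeta)=\dot\Lambda(\zeta)/\tanh^j\zeta.$$
Then $\tanh$ is a symbol of order $0$, $A$ is a symbol of order $1$, and $A(0)=0$ unless $k=1$. Write $\tau_\ell=\bar f_{\tanh}^\ell$, which is bounded. For $t\ge0$, let $b=\ell\lfloor t/\ell\rfloor$ and $b'=2\ell\lfloor t/(2\ell)\rfloor$, and put
$$\Phi^\ell(t)=f_A^\ell(t)\,\tau_\ell(b+2\ell)\,\tau_\ell(b+4\ell)^{j-1}.$$
The factors have non-overlapping windows, so $\Phi^\ell(t)\sim\dot\Lambda$ on $[t,t+6\ell]$ by (R2).

Lemma 4.4(b) gives bounded fields $U,U'$, which depend on $t$ only through $b$, such that
$$\begin{aligned}\tau_\ell(b+4\ell)-\tau_{2\ell}(b'+8\ell)&=\delta U+O(e^{-c\ell})&&\text{on }[b+4\ell,b'+12\ell],\\
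\tau_\ell(b+2\ell)-\tau_{2\ell}(b'+4\ell)&=\delta U'+O(e^{-c\ell})&&\text{on }[b+2\ell,b'+8\ell].\end{aligned}$$
Replace the factors of $\Phi^\ell$ by those of $\Phi^{2\ell}$, one at a time from right to left. Whenever a factor $\tau$ is replaced, the other factors do not involve the interior of the window concerned. The last replacement is controlled by Lemma 4.3. Hence, on $[t,t+12\ell]$,
$$\Phi^\ell(t)-\Phi^{2\ell}(t)=\delta Z^\ell(t)+O(e^{-c\ell}\omega_{[t,t+12\ell]}),$$
where
$$Z^\ell(t)=\begin{cases}f_A^\ell(t)\,U',&j=1,\\ f_A^\ell(t)\big(\tau_\ell(b+2\ell)U+\tau_{2\ell}(b'+8\ell)U'\big),&j=2.\end{cases}\tag{4.4}$$
Define
$$G^\ell(t)=\Phi^\ell(t)+\sum_{\ell'<\ell}\delta Z^{\ell'}(t).$$
By (R1), $G^\ell(t)\sim\dot\Lambda$ on $[t,t+6\ell]$. Moreover $|G^\ell(t)-G^{\ell/2}(t)|\lesssim e^{-c\ell}\omega_{[t,t+6\ell]}$, with $G^{1/2}=0$.

*Step 2: comparison with the score.* With $\beta_t$ from (2.6), consider
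$$f^\ell=s_t-G^\ell(t)-f_{\beta_t}^\ell(t)\qquad\text{on }J_\ell=[\max(t-\ell,0),\,t+6\ell].$$
We check the hypotheses of Lemma 4.2. The bounds for $f^\ell-f^{\ell/2}$ have been established.

If $\ell\le t$, the transform of $s_t$ on $J_\ell$ is $P^\ell\dot PP^{6\ell-1}$. Lemma 2.1(a), (b) and $\Pi\dot P\Pi=\dot\Lambda e^\Lambda\Pi$ give $s_t\sim\dot\Lambda$. Also $|f_{\beta_t}^\ell(t)|\lesssim e^{-ct}\le e^{-c\ell}$. So (R3) gives the required bound for $E_{J_\ell}f^\ell$.

If $\ell>t$, only the endpoint value $x_0=0$ matters. By Lemma 2.1 and (2.6),
$$(P^t\dot PP^{6\ell-1})(0,y)=\mathbf 1_{\{|\xi|\le\epsilon\}}(\dot\Lambda+\beta_t)P^{t+6\ell}(0,y)+O\big(\langle\lambda\rangle^\kappa e^{(t+6\ell)\Lambda(\lambda)-c\ell}\big).$$
The main term cancels in $\hat f^\ell(0,y)$, and the proof of (R3) at $x_0=0$ gives the same bound.

We now apply Lemma 4.2, and move $f_{\beta_t}^L$ from time $t$ to time $N$ by Lemma 4.4(a). For $t<N\le L$, this yields
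$$s_t=\Phi^L(t)+f_{\beta_t}^L(N)+\delta\Big(\sum_{\ell<L}Z^\ell(t)+\sum_{\ell\le L}V^\ell(t)+U^L(t)\Big)+O\big(e^{-cL}(N+\omega_{J_L})\big).\tag{4.5}$$
Here $V^\ell(t)$ is a field on $J_\ell$ of size $O(e^{-c\ell}\omega_{J_\ell})$, and $|U^L(t)|\lesssim e^{-ct}$ by linearity in the symbol.

Multiply (4.5) by $F$, take expectations and sum over $t<N$. Both $f_{\beta_t}^L(N)$ and the last factor of $\Phi^L(t)$ lie to the right of time $N$. By (R4), their conditional means given the past are $O(e^{-cL})$. Thus the total field in (4.5), summed over $t$, satisfies (4.3) up to an error that vanishes as $L\to\infty$.

*Step 3: size of the field.* We bound the coordinates $i\le N$, uniformly in $L$. The fields $U^L(t)$ sum to $O(1)$. For each $\ell$, at most $7\ell$ of the fields $V^\ell(t)$ involve a given coordinate. Their total is therefore at most
$$C\sum_\ell\ell^2e^{-c\ell}\Big(1+\kappa\max_{r\le N+6\ell}|x_r-x_{r-1}|\Big).$$
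This is a constant if $\kappa=0$, and has $L^q$ norm $O(\sqrt{\log N})$ otherwise.

In the sum of the fields (4.4), only scales $\ell<N$ contribute. For these, $[0,N)$ is a union of blocks $[b,b+\ell)$. Summing over one block replaces $f_A^\ell(t)$ by $\ell\bar f_A^\ell(b)$. For given $i$ and $\ell$, at most twelve blocks contribute.

If $j=1$, the total is at most $C\sum_{\ell<N}\ell\max_b|\bar f_A^\ell(b)|$. By the first part of Lemma 4.5, its $L^q$ norm is at most
$$C\sum_{\ell<N}\Big(|A(0)|\,\ell+\sqrt{\ell\log(2N/\ell)}\Big)\lesssim|A(0)|N+\sqrt N.$$

If $j=2$, one block contributes at most
$$C\ell\big(\bar f_A^\ell(b)^2+\tau_\ell(b+2\ell)^2+\tau_{2\ell}(b'+8\ell)^2\big).$$
Both $A$ and $\tanh$ vanish at zero. Thus the total $\Sigma_i$ at coordinate $i$ is dominated by a bounded number of the square sums in Lemma 4.5. Hölder's inequality gives $\mathbb E\,e^{c|\Sigma_i|}\lesssim N$. Hence $\mathbb E\exp(c\max_{i\le N}|\Sigma_i|)\lesssim N^2$, and the maximum has $L^q$ norm $O(\log N)$.

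In every case, the first $N$ coordinates are dominated by one random variable that does not depend on $L$. It has $L^q$ norm $O(r_k(N))$, and it is a constant if $k=\infty$. Take a weak $L^2$ limit point as $L\to\infty$, and then its conditional expectation given $x_1,\dots,x_N$. This gives $V$. ∎

**Theorem 4.1.** Under A1, for every $T\ge2$ there is a realization on $[0,T]$ that satisfies D($q$) for all $1\le q<\infty$, with
$$\|Y^{\theta_0}\|_{L^q}\lesssim r_k(T).$$
If $k=\infty$, then $\|Y^{\theta_0}\|_T\le C$ almost surely. This constant is the same for all $T$ and for all points $\theta_0$ at which $k=\infty$.

*Proof.* Choose $N$ with $T\le N<2T$, and let $\rho_\theta$ be the density of $(X_1^\theta,\dots,X_N^\theta)$. We first couple these densities.

Put $\mathsf P(x,y)=\int_{-\infty}^yp(x,z)\,\mathrm dz$. Successive quantile transforms realize the densities $\rho_\theta$ with the velocity field
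$$\bar v_0^\theta=0,\qquad\bar v_i^\theta=-\frac{\dot{\mathsf P}+\bar v_{i-1}^\theta\,\partial_x\mathsf P}{p}(x_{i-1},x_i).$$
Thus $\partial_\theta\rho_\theta+\operatorname{div}(\bar v^\theta\rho_\theta)=0$. The functions $\dot p$ and $\partial_xp$ have integral zero in $y$, and are $O(\langle y-x-\alpha\rangle p)$. Integrating over the nearer tail gives $|\dot{\mathsf P}|+|\partial_x\mathsf P|\lesssim p$. So $\bar v^\theta$ is continuous in $(\theta,x)$ and bounded for fixed $N$. With $V$ from Lemma 4.6, set
$$v^\theta=\bar v^\theta+(V-\bar v^{\theta_0})\,\rho_{\theta_0}/\rho_\theta.$$
By (4.3), $(V-\bar v^{\theta_0})\rho_{\theta_0}$ is divergence-free. Hence $v^\theta$ satisfies the same continuity equation, and $v^{\theta_0}=V$. By (2.4), $\rho_\theta/\rho_{\theta'}\le C_Ne^{C|x_N|}$. Therefore $\sup_\theta\int|v^\theta|^q\rho_\theta<\infty$ for every $q$.

We use the superposition principle [2, Theorem 8.2.1]. It states that a weakly continuous solution of the continuity equation in probability measures on $\mathbb R^N$, with $\iint|v^\theta|^2\rho_\theta\,\mathrm dx\,\mathrm d\theta<\infty$, is the family of marginals of a random absolutely continuous curve $\mathbf x^\theta$ satisfying $\partial_\theta\mathbf x^\theta=v^\theta(\mathbf x^\theta)$ for almost every $\theta$.

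The variables $\mathbf y^\theta=v^\theta(\mathbf x^\theta)$ are continuous in probability in $\theta$. Indeed, the $\rho_\theta$ have a common integrable majorant. So, by Lusin's theorem, $V$ agrees with a continuous map outside a set of uniformly small probability. The moment bounds make $\mathbf y^\theta$ uniformly continuous in every $L^q$. Hence $\mathbf x^{\theta+u}-\mathbf x^\theta-u\mathbf y^\theta=o(|u|)$ in every $L^q$, uniformly in $\theta$.

It remains to fill in the unit intervals. By (2.3) and Doob's transform, the bridge from $x$ to $y$ has drift $(y-z)/(1-t)+\mathsf b(t,z,y,\theta)$ at position $z$, where $\mathsf b=\partial_z\log\varrho_{1-t}(z,y)$. It therefore solves
$$X_t=(1-t)x+ty+B_t+\int_0^t\frac{1-t}{1-s}\,\mathsf b(s,X_s,y,\theta)\,\mathrm ds,$$
with a standard Brownian bridge $B$. By Gronwall's inequality, the first and second derivatives of the solution in $(x,y,\theta)$ are bounded by a deterministic constant.

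Use independent Brownian bridges on the $N$ intervals, independent of the curve $\mathbf x^\theta$ and common to all $\theta$. The resulting process has law $\mathbf P_\theta$. Taylor's formula gives D($q$), with $\|Y^{\theta_0}\|_N\lesssim1+|V|$. Lemma 4.6 now gives the bounds. When $k=\infty$, all constants used depend only on bounds for finitely many derivatives of $a$ on $\mathbb R\times\Theta$, which proves the last assertion. ∎

### 4.4 Expected functionals for periodic diffusions

Combining (2.2) with Theorems 3.1 and 4.1, we obtain the main result.

**Theorem 4.2.** Suppose that the model (1.2) satisfies A1 and A2, and let $1\le q<\infty$. Then there are $c,C>0$ such that
$$c\,r_k(T)\le\mathcal C(T)\le\mathcal D_q(T)\le C\,r_k(T),\qquad T\ge2.$$

**Remark 4.1.** Suppose that $\gamma_n^{-1}(\hat\theta_n-\theta_0)\to N(0,\sigma^2)$ in law. Then the largest asymptotic variance of $H(\hat\theta_n)$, over 1-Lipschitz functionals on $[0,T]$, is $\sigma^2\mathcal C(T)^2\asymp\sigma^2r_k(T)^2$. So the method of derivative processes is sharp up to a constant, provided that the coupling is chosen well. Under the assumptions of Theorem 3.2, every adapted choice loses an exponential factor.

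**Remark 4.2.** Our realization depends on $T$ and $\theta_0$, and we make no claim about the cost of simulating it. We do not treat jumps or an unknown diffusion coefficient.

## 5 Isospectral drifts and examples

### 5.1 Bounded couplings

For real $\nu$, let $e(\nu)$ be the principal eigenvalue of $(\partial+\nu)^2-Q$ on $\mathbb T$. It is even in $\nu$, by passing to the adjoint. Conjugating the generator of (1.2) by $\exp\int_0^xa$ gives $2\Lambda(\lambda)=e(\lambda+\alpha)$.

Let $\Delta(E)$ be the discriminant of Hill's equation $-y''+Qy=Ey$, that is, the trace of its period matrix. It is a non-constant entire function. At $E=-e(\nu)$ there is a solution with Floquet multiplier $e^\nu$. Hence
$$\Delta(-2\Lambda(\lambda))=2\cosh(\lambda+\alpha).\tag{5.1}$$
Recall that $k=\infty$ implies $\dot\alpha=0$. Differentiating (5.1) in $\theta$, we conclude that
$$k=\infty\quad\Longleftrightarrow\quad\dot\alpha=0\ \text{ and }\ \dot\Delta\equiv0.$$

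**Corollary 5.1.** Let $X^0,X^1$ solve (1.2) with smooth 1-periodic drifts $a_0,a_1$, and let $\Lambda_0,\Lambda_1$ be the corresponding functions.

(a) If $\Lambda_0=\Lambda_1$, then there are a coupling and a deterministic constant $C$ such that $\sup_{t\ge0}|X_t^0-X_t^1|\le C$ almost surely.

(b) Otherwise, there is $c>0$ such that every coupling satisfies $\mathbb P(\|X^0-X^1\|_T\ge c\log T)\to1$.

*Proof.* (a) By Lemma 2.1(c), the drifts have the same mean $\alpha$. By (5.1), the potentials $Q_0,Q_1$ have the same discriminant. By the eigenvalue asymptotics, they then have the same mean.

We use the Birkhoff coordinates of Kappeler and Pöschel [11]. For every integer $r\ge0$, one and the same map $Q\mapsto(z_n)_{n\ge1}$ is a real-analytic diffeomorphism from the real mean-zero functions in $H^r(\mathbb T)$ onto the complex sequences with $\sum n^{2r+1}|z_n|^2<\infty$. Two such potentials have the same discriminant exactly when all their moduli $|z_n|$ agree.

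Subtract the common mean, rotate each $z_n$ by an angle $\theta\varphi_n$ with suitable $|\varphi_n|\le\pi$, and restore the mean. This gives a smooth family $Q_\theta$, $\theta\in[-1,2]$, through $Q_0$ and $Q_1$, with constant discriminant.

The eigenvalue $e(\nu)$ is continuous in $\theta$ and solves $\Delta(-e)=2\cosh\nu$. Hence it does not depend on $\theta$, and in particular $e(\alpha)=0$. Let $g_\theta>0$ be the eigenfunction for $\nu=\alpha$, and put $a(\cdot,\theta)=\alpha+g_\theta'/g_\theta$. This family satisfies A1 and $a^2+a'=Q_\theta$. It passes through $a_0$ and $a_1$, by uniqueness of the positive eigenfunction. It has $k=\infty$ at every point.

Let $\mathcal W_q$ be the Wasserstein distance on $C[0,T]$. Theorem 4.1 gives
$$\limsup_{u\to0}\mathcal W_q(\mathbf P_\theta,\mathbf P_{\theta+u})/|u|\le C\qquad\text{for every }\theta\in[0,1],$$
with $C$ independent of $\theta$, $q$ and $T$. Thus $\mathcal W_q(\mathbf P_0,\mathbf P_1)\le C$. Take optimal couplings for $q=T=n$, continue both processes beyond time $n$, and pass to a weak limit point. For fixed $t$ and $\eta>0$, the event $\{\|X^0-X^1\|_t>C+\eta\}$ is open. Its probability is at most $(C/(C+\eta))^n$ for $n\ge t$, so it is null in the limit.

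(b) Choose $\lambda$ with $\Lambda_0(\lambda)\ne\Lambda_1(\lambda)$, and take $m,n$ as in the proof of Theorem 3.1. The functional
$$\log\Big(\frac1n\sum_{j<n}e^{\lambda(X_{(j+1)m}-X_{jm})}\Big)$$
is $2|\lambda|$-Lipschitz. By the first estimate in (3.2), its value at $X^i$ is $m\Lambda_i(\lambda)+O_P(1)$. The claim follows. ∎

### 5.2 A model with all four orders

**Example 5.1.** Let $a(x,\theta)=a_0(x)+\theta g(x)$, with $a_0(x)=\sin2\pi x$ and $\theta_0=0$. For odd $n$, put
$$c_n=\int_0^1\cos(2\pi nx)\sinh(\pi^{-1}\cos2\pi x)\,\mathrm dx,$$
which is positive by the power series of $\sinh$. Then the orders are as follows.

| perturbation $g$ | order of $\mathcal C(T)$ and $\mathcal D_q(T)$ |
|---|---|
| $1$ | $T$ |
| $\sin2\pi x$ | $\sqrt T$ |
| $\sin2\pi x-(3c_1/c_3)\sin6\pi x$ | $\log T$ |
| $a_0'''-6a_0^2a_0'$ | $1$ |

In each row, every adapted derivative process grows exponentially in $L^q$ for $q>1$.

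For the first row, evenness of $e$ gives $\Lambda'(-\alpha)=0$ for every $\theta$. Hence $\dot\Lambda'(0)=\Lambda''(0)>0$, and $k=1$.

In the other rows $\alpha\equiv0$. Then $\Lambda$ is even and $a=U'$ for a periodic $U$. The formula of Lifson and Jackson [13] reads
$$\Lambda''(0)^{-1}=\int_0^1e^{2U}\,\mathrm dx\int_0^1e^{-2U}\,\mathrm dx.$$
For odd $n$, its derivative in the direction $g=\sin2\pi nx$ is a fixed positive multiple of $c_n/n$. Thus $k=2$ in the second row, and $k\ge4$ in the third.

Let $\varpi_\lambda$ be the product of the positive solutions of $y''=(Q+2\Lambda(\lambda))y$ with multipliers $e^{\pm\lambda}$, normalized to have integral one over a period. First-order perturbation and direct differentiation give
$$2\dot\Lambda(\lambda)=-\int_0^1\dot Q\,\varpi_\lambda,\qquad\varpi_\lambda'''=4(Q+2\Lambda(\lambda))\varpi_\lambda'+2Q'\varpi_\lambda.\tag{5.2}$$
Dividing the second equation by $\Lambda(\lambda)$, we see that $\varpi_\lambda\to1$ weakly as $\lambda\to\infty$. Hence $\dot\Lambda(\lambda)\to-\int_0^1a_0g$. In the third row this limit is $-1/2$, so $k<\infty$.

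In the last row, Miura's identity [15] gives $\dot Q=Q'''-6QQ'$, the Korteweg–de Vries vector field. Integrating the second equation of (5.2) over a period gives $\int Q'\varpi_\lambda=0$. Integrating it against $Q$ then gives $\int Q'''\varpi_\lambda=6\int QQ'\varpi_\lambda$. Therefore $\dot\Lambda\equiv0$, and $k=\infty$.
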